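\documentclass{llncs}

\usepackage{amsmath,amssymb,mathtools}
\usepackage[T1]{fontenc}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\psd}{\mathbb{S}_+}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ec}{\mathbf{e}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\xcs}{xc_{SDP}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\bad}{bad}
\DeclareMathOperator{\mass}{mass}
\DeclareMathOperator{\re}{Re}

\renewenvironment{proof}
  {\begin{trivlist}\item[\hspace{\labelsep}{\em Proof:}]}
  {\hfill$\Box$\end{trivlist}}
\newenvironment{claimproof}
  {\begin{trivlist}\item[\hspace{\labelsep}{\sc Proof of claim:}]}
  {\hfill$\blacklozenge$\end{trivlist}}

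\title{On the maximum semidefinite extension\\ complexity of 0/1 polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
\citet{BDP15} proved by counting that some 0/1 polytope in $\R^n$ has
semidefinite extension complexity at least $2^{n/4-o(n)}$, the fourth root of
the number of available vertices. How far such counting bounds are from the
worst case has remained open. We settle this on every fixed layer of the cube.
Among 0/1 polytopes whose vertices have exactly $k$ ones, the largest
semidefinite extension complexity is $n^{\lceil k/2\rceil-o(1)}$, whereas
counting stops at $n^{k/4}$. The exponent is attained by explicit $k$-SUM
polytopes. For the whole cube we obtain the upper bound $O(2^{n/2})$. The lower
bound rests on a new technique for flattening semidefinite factorizations.
\end{abstract}

\section{Introduction}

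Lower bounds on extended formulations say what linear and semidefinite programs
cannot do, without any complexity assumption. For semidefinite programs,
exponential lower bounds are now known for several classical polytopes. They
leave the constant in the exponent undetermined. In particular, they do not
answer the basic extremal question: how large a program does the worst polytope
with vertices in a given set require?

A \emph{semidefinite extension} of size $r$ of a polytope $P$ is an affine slice
of the cone of $r\times r$ positive semidefinite (PSD) matrices that has $P$ as
an affine image. The least such $r$ is the \emph{semidefinite extension
complexity} $\xcs(P)$. Let $R(n)$ be its maximum over all 0/1 polytopes in
$\R^n$. Let $R(n,k)$ be the maximum over those whose vertices have exactly $k$
ones. These are the edge polytopes of $k$-uniform hypergraphs, and they model all
problems of choosing an admissible set of $k$ items at least cost.

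The standard way to bound such a maximum from below is to count. A formulation
of size $r$ has about $r^4$ coefficients, and a set of $N$ points has $2^N$
subsets. Counting therefore reaches $N^{1/4}$ at best, while the trivial upper
bound is $N$.

\subsection{Related work}

\citet{Yan91} related linear extensions to factorizations of slack matrices. The
semidefinite version is due to \citet{FMPTW12} and \citet{GPT13}. The counting
method was introduced for linear extensions by \citet{Rot13}. \citet{BDP15}
carried it over to semidefinite extensions by means of a rescaling theorem, and
obtained $R(n)\ge 2^{n/4-o(n)}$. \citet{AKW18} gave a version for general
families of polytopes, which yields $R(n,k)=\Omega((n^{k-1}/\log n)^{1/4})$ for
fixed $k$. They also proved the upper bound $9\cdot 2^n/n$, already for linear
extensions. We have not found a better upper bound on $R(n)$ in the literature.

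The first superpolynomial bounds for explicit polytopes are those of
\citet{LRS15}. Nearly exponential and exponential bounds were obtained recently
for constraint satisfaction by \citet{KL26}, for perfect matching by
\citet{OAI26}, and for stable set and knapsack polytopes by \citet{PP26}. The
last paper gives explicit 0/1 polytopes in $\R^n$ of complexity $2^{\Omega(n)}$.
These arguments lose at least a constant factor in the exponent, and so they
leave the following question untouched:
\begin{center}
\emph{Does counting give the right exponent for the hardest 0/1 polytopes?}
\end{center}

\subsection{Contribution}

We show that on the fixed layers of the cube it does not, and we determine the
right exponent. For every fixed $k$,
\[
n^{\lceil k/2\rceil-o(1)}\ \le\ R(n,k)\ \le\
\binom{n}{\lceil k/2\rceil}+\binom{n}{\lfloor k/2\rfloor}
\]
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). The true exponent is thus at
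least twice the one that counting can reach. For odd $k$ it even exceeds the
exponent $k/2$ at which counting stops for \emph{linear} extensions. The hard
polytopes are convex hulls of the solutions of explicit $k$-SUM instances. For
$k=3$ we deduce that the polytope of min-plus convolution, which has $n^2$
vertices, requires size $n^{2-o(1)}$.

For the whole cube we prove
$R(n)\le 2^{\lceil n/2\rceil}+2^{\lfloor n/2\rfloor}$. Here we have no matching
lower bound, and the exponent remains between $1/4$ and $1/2$.

The upper bounds have a short proof, and nearly all of the work is in the lower
bound. Polynomial interpolation reduces it to a statement about the quadratic
inequalities that are valid on $\Z^d$: a semidefinite factorization of their
values on a box with $N$ points has size $N^{1-o(1)}$ (Theorem~\ref{thm:quad}).
Our main tool is a \emph{flattening} theorem. As soon as a factorization is
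slightly smaller than $N$, there is an integer linear map such that the averages
of the factors over many of its fibers are dominated by a moderate multiple of a
single matrix. This is the only step that must be sharp in the exponent. We then
continue these averages from the points of a lattice to points far from it, where
valid inequalities fail. The continuation stays close to PSD, and this
contradicts the factorization.

The continuation step uses the variance recursion of \citet{KL26}. It also uses
the idea of \citet{PP26} to test shifted distances between a code of large dual
distance and one of its cosets. We need error bounds that do not depend on the
size of the matrices, so we prove this step in full.

\subsection{Outline}

Section~\ref{sec:prelim} fixes notation and proves two lemmas.
Section~\ref{sec:flat} contains the flattening theorem and
Section~\ref{sec:cont} the continuation step. They are combined in
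Section~\ref{sec:quad}. The bounds on $R(n)$ and $R(n,k)$ follow in
Section~\ref{sec:main}, and the applications in Section~\ref{sec:ksum}. Open
problems are listed in Section~\ref{sec:final}.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and $\ec(\theta)=\exp(2\pi i\theta)$. The cone of
real PSD matrices of order $r$ is $\psd^r$, and $\preceq$ is the order it
defines. We use the operator norm $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$
and the inner product $\langle U,V\rangle=\Tr[U^\trans V]$. Expectations and
$L^2$ norms on finite sets refer to the uniform distribution.

We need the factorization theorem in the following form. It is usually stated for
the facets, and the other valid inequalities are nonnegative combinations of
these.

\begin{theorem}[\citealp{FMPTW12,GPT13}]\label{thm:fact}
Let $\mathcal X\subseteq\R^n$ be a finite set with at least two points. Then
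$\xcs(\conv\mathcal X)\le r$ if and only if there are $V^x\in\psd^r$,
$x\in\mathcal X$, with the following property. For every affine function $f$ that
is nonnegative on $\mathcal X$, some $U\in\psd^r$ satisfies
$f(x)=\langle U,V^x\rangle$ for all $x\in\mathcal X$.
\end{theorem}

For $\Sigma\succ0$, a symmetric matrix $Y$ and an even integer $p$, put
\[
\|Y\|_{p,\Sigma}=\Tr\big[(\Sigma^{-1/2}Y\Sigma^{-1/2})^p\big]^{1/p}.
\]
This is a Schatten norm after a change of basis. Hence
$Y\preceq\|Y\|_{p,\Sigma}\,\Sigma$, and
\begin{equation}\label{eq:schatten}
\begin{aligned}
0\preceq Y\preceq Y'\ &\Longrightarrow\ \|Y\|_{p,\Sigma}\le\|Y'\|_{p,\Sigma},\\
\Sigma\succeq c\,\Sigma'\succ0\ &\Longrightarrow\
\|Y\|_{p,\Sigma}\le c^{-1}\|Y\|_{p,\Sigma'}.
\end{aligned}
\end{equation}
We also use the inequality behind the Golden--Thompson theorem
\citep[Section~3.2]{Tao12}. If $F,Y$ are symmetric and $p$ is a power of two,
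then
\begin{equation}\label{eq:GT}
\Tr[(FY)^p]\le\Tr[F^pY^p].
\end{equation}

For a function $F$ from a finite set $C$ to $\mathbb C^{r\times r}$, define
\[
\tn{F}_C=\sup_{a,b}\Big(\Ex_{u\in C}\|aF(u)b\|_F^2\Big)^{1/2},
\]
where $a,b$ range over the positive definite Hermitian matrices with
$\Tr[a^4]=\Tr[b^4]=1$. This is the operator Hilbert space norm of \citet{Pis96}.
We need only three elementary properties of it.

\begin{lemma}\label{lem:oh}
\begin{enumerate}
\item[(a)] $\tn{F}_C\le\max_u\|F(u)\|$.
\item[(b)] If a linear contraction $T\colon L^2(C)\to L^2(C')$ is applied
entrywise, then $\tn{TF}_{C'}\le\tn{F}_C$.
\item[(c)] Let $F_1,\dots,F_p$ take real symmetric values on $C_1,\dots,C_p$, with
$\tn{F_i}_{C_i}\le\delta$. For independent uniform $u_i\in C_i$,
\[
\Ex\big(\Tr[F_1(u_1)\cdots F_p(u_p)]\big)^2\le r^2(2\delta)^{2p}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is H\"older's inequality for Schatten norms. Part (b) holds because
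$a(TF)b=T(aFb)$.

The expectation in (c) equals $\Tr[\mathcal T_1\cdots\mathcal T_p]$, where
$\mathcal T_i=\Ex[F_i\otimes F_i]$ is the map $Y\mapsto\Ex[F_iYF_i]$ on the
$r^2$-dimensional space $\mathbb C^{r\times r}$. For Hermitian PSD $Y,Y'$ we have
\[
0\le\Tr[Y'\mathcal T_i(Y)]=\Ex\|Y'^{1/2}F_iY^{1/2}\|_F^2
\le\delta^2\|Y'\|_F\|Y\|_F.
\]
Any $Y$ can be written as $Y_1-Y_2+iY_3-iY_4$ with PSD matrices $Y_j$ and
$\sum_j\|Y_j\|_F\le2\|Y\|_F$. So $\mathcal T_i$ has operator norm at most
$4\delta^2$, which gives (c).
\end{proof}

From here to the end of Section~\ref{sec:quad}, the integer $M\ge2$ is fixed and
$d$ is sufficiently large in terms of $M$. Implied constants may depend on $M$.
We set
\[
\Omega=\{0,\dots,M-1\}^d,\quad N=M^d,\quad H=M!,\quad Z=d^{10},\quad J=MdZ.
\]
Thus $a^\trans x\in\{0,\dots,J-1\}$ for $a\in[Z]^d$ and $x\in\Omega$. The next
lemma compares two nearby level sets of a random linear form by the circle
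method.

\begin{lemma}\label{lem:row}
Let $b,y\in\Z$ with $|y|\le d^5$, and let $a\in[Z]^d$ be uniformly random. There
are real functions $\varphi_a,\psi_a$ on $\Omega$ with
\[
\ind{a^\trans x=b+Hy}-\ind{a^\trans x=b}=\varphi_a(x)+\psi_a(x),
\]
such that $|\varphi_a|=O(d^{-13})$ and $|\psi_a|\le2$ everywhere, and
\[
\Ex_a\Big(\sum_{x\in\Omega}c_x\psi_a(x)\Big)^2\le8\sum_{x\in\Omega}c_x^2
\qquad\text{for all }c\in\R^\Omega .
\]
\end{lemma}

\begin{proof}
The difference of the indicators equals
\[
\int_{\R/\Z}\big(\ec(-\theta Hy)-1\big)\,\ec\big(\theta(a^\trans x-b)\big)\,d\theta .
\]
Let $\mathfrak M$ be the set of $\theta$ such that $h\theta$ is within $Md/Z$ of an
integer for some $h\in[M-1]$. Let $\varphi_a$ be the integral over $\mathfrak M$
and $\psi_a$ the integral over its complement. Both are real because
$\mathfrak M=-\mathfrak M$, and clearly $|\psi_a|\le2$.

The set $\mathfrak M$ has measure $O(d/Z)$. Every $h\in[M-1]$ divides $H$, so
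$|\ec(-\theta Hy)-1|=O(d^6/Z)$ on $\mathfrak M$. Hence
$|\varphi_a|=O(d^7/Z^2)=O(d^{-13})$.

Let $\theta\notin\mathfrak M$. Summing a geometric series gives
$|\Ex\ec(\theta ha_i)|\le1/(2Md)$ for $0<|h|<M$. So the Hermitian matrix with
entries $\Ex\ec(\theta a^\trans(x-x'))$, $x,x'\in\Omega$, has absolute row sums at
most $(1+1/(2d))^d\le2$. It follows that
$\Ex|\sum_xc_x\ec(\theta a^\trans x)|^2\le2\sum_xc_x^2$. Minkowski's inequality in
$\theta$ completes the proof.
\end{proof}

\section{Flattening semidefinite factorizations}\label{sec:flat}

Given matrices $V^x\in\psd^r$, $x\in\Omega$, and a probability measure $\mu$ on
$\Omega$, write $V(\mu)=\sum_x\mu(x)V^x$. Rescaling, as in \citet{BDP15}, bounds
the factors of a factorization at a loss polynomial in $r$. Here $r$ may be
almost $N$, so we cannot afford this loss. We show that it drops to $N^{o(1)}$
when the factors are averaged over fibers of a suitable linear map.

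\begin{theorem}[Flattening]\label{thm:flat}
Let $V^x\in\psd^r$, $x\in\Omega$, have a nonsingular sum. Assume that
$r\le N\exp(-d^{0.95})$ and $1\le t\le d^{0.93}$. Then there are
$A\in[Z]^{t\times d}$, $b\in\{0,\dots,J-1\}^t$ and a probability measure $\mu$ on
$\Omega$ with $V(\mu)\succ0$ such that the following holds. For every $y\in\Z^t$
with $\|y\|_\infty\le d^5$ there is a probability measure $\mu_y$ on
$\{x\in\Omega\mid Ax=b+Hy\}$ with
\[
V(\mu_y)\preceq\exp(d^{0.07})\,V(\mu).
\]
\end{theorem}

\begin{proof}
The statement is invariant under congruence, so we may assume $\Ex_xV^x=I$. By
Markov's inequality, $\Omega'=\{x\mid\Tr[V^x]\le2r\}$ has at least $N/2$ elements.
Moreover,
\begin{equation}\label{eq:squares}
\sum_{x\in\Omega'}(V^x)^2\preceq2r\sum_{x\in\Omega}V^x=2rN\,I.
\end{equation}
For a real function $\alpha$ on $\Omega$ put
\[
V[\alpha]=\frac1N\sum_{x\in\Omega'}\alpha(x)V^x,\qquad
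\mass(\alpha)=\frac1N\sum_{x\in\Omega'}\alpha(x).
\]
Set $\omega=1/(tJ)$ and $\tau=J^{-t}=\exp(-O(d^{0.93}\log d))$. Let $p$ be a power
of two in $[d^{0.94},2d^{0.94}]$.

Choose the rows $a_1,\dots,a_t$ of $A$ independently and uniformly from $[Z]^d$.
For now fix $b$ and $y$, and let
$g_j^0(x)=\ind{a_j^\trans x=b_j}$ and $g_j^1(x)=\ind{a_j^\trans x=b_j+Hy_j}$. We
pass from the fiber over $b$ to the fiber over $b+Hy$ one row at a time. For
$0\le j\le t$ define
\begin{gather*}
\gamma_j=\prod_{i\le j}g_i^1\prod_{i>j}g_i^0,\qquad
\alpha_j=\prod_{i\le j}(g_i^1+\omega)\prod_{i>j}(g_i^0+\omega),\\
Q_j=V[\alpha_j]+\tau I,\qquad\Sigma=Q_0 .
\end{gather*}
Note that $\gamma_0$, $\alpha_0$ and $\Sigma$ do not depend on $y$.

For $j\ge1$, let $\gamma_j'$ and $\alpha_j'$ be the products $\gamma_j$ and
$\alpha_j$ without their $j$th factor. They do not depend on $a_j$, and
$0\le\gamma_j'\le\alpha_j'\le(1+\omega)^t\le2$. Write
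$g_j^1-g_j^0=\varphi_j+\psi_j$ as in Lemma~\ref{lem:row}. Since
$t^2J=O(d^{12.86})$, we have $|\varphi_j|\le\omega/(100t)$. Therefore
\begin{equation}\label{eq:step}
\begin{gathered}
\alpha_j=\alpha_{j-1}+\alpha_j'(\varphi_j+\psi_j),\qquad
\gamma_j=\gamma_{j-1}+\gamma_j'(\varphi_j+\psi_j),\\
\gamma_j'|\varphi_j|\le\alpha_j'|\varphi_j|\le\alpha_{j-1}/(100t).
\end{gathered}
\end{equation}

\begin{claim}
$\Ex_A\|Q_t\|_{p,\Sigma}^p\le e^{2p}r$.
\end{claim}

\begin{claimproof}
Let $m_j=(\Ex_A\|Q_j\|_{p,\Sigma}^p)^{1/p}$. Since $m_0=r^{1/p}$, it is enough to
show that $m_j\le(1+2/t)m_{j-1}$. Put $E=V[\alpha_j'\psi_j]$. By \eqref{eq:step},
\begin{equation}\label{eq:Qstep}
0\preceq Q_j\preceq(1+1/t)Q_{j-1}+E.
\end{equation}
The matrix $\Sigma$ depends on $a_j$, so we first replace it by one that does not.
Let
\[
Q'=V[\alpha_j']+\tau I,\qquad
\Sigma'=V\Big[\prod_{i\ne j}(g_i^0+\omega)\Big]+\tau I .
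\]
Then $\omega Q'\preceq Q_{j-1}$ and $\omega\Sigma'\preceq\Sigma\preceq2\Sigma'$.
By \eqref{eq:schatten},
\begin{equation}\label{eq:swap}
\|E\|_{p,\Sigma}\le\omega^{-1}\|E\|_{p,\Sigma'},\qquad
\|Q'\|_{p,\Sigma'}\le2\omega^{-1}\|Q_{j-1}\|_{p,\Sigma}.
\end{equation}

Condition on all rows other than $a_j$. For a unit vector $v$, apply
Lemma~\ref{lem:row} to each coordinate of $Ev$. With \eqref{eq:squares} this gives
\[
\Ex_{a_j}\|Ev\|_2^2\le\frac{32}{N^2}\sum_{x\in\Omega'}\|V^xv\|_2^2\le\frac{64r}{N}.
\]
Let $F=Q'^{-1/2}EQ'^{-1/2}$. From $|\psi_j|\le2$ we get $\|F\|\le2$. From
$Q'\succeq\tau I$ we get
\[
\Ex_{a_j}F^2\preceq\eta I,\qquad
\eta\coloneqq\frac{64r}{\tau^2N}\le\exp(-d^{0.95}/2).
\]
Hence $\Ex_{a_j}F^p\preceq2^p\eta I$. The matrix $Y=Q'^{1/2}\Sigma'^{-1}Q'^{1/2}$
does not depend on $a_j$, so \eqref{eq:GT} yields
\[
\Ex_{a_j}\|E\|_{p,\Sigma'}^p=\Ex_{a_j}\Tr[(FY)^p]
\le2^p\eta\Tr[Y^p]=2^p\eta\,\|Q'\|_{p,\Sigma'}^p .
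\]
Combining this with \eqref{eq:Qstep}, \eqref{eq:swap} and the triangle inequality,
\[
m_j\le\big(1+1/t+4\omega^{-2}\eta^{1/p}\big)m_{j-1}.
\]
Finally, $\eta^{1/p}\le\exp(-d^{0.01}/4)$ and $\omega^{-1}=d^{O(1)}$, so
$4\omega^{-2}\eta^{1/p}\le1/t$.
\end{claimproof}

We now fix $A$. There are at most $J^{2t}=N^{o(1)}$ pairs $(b,y)$. For each pair,
the claim and Markov's inequality show that
\begin{equation}\label{eq:dom}
Q_t\preceq e^2N^{3/p}\,\Sigma
\end{equation}
fails with probability at most $N^{-2}$. By Lemma~\ref{lem:row}, the numbers
$\mass(\alpha_j'\psi_j)$ and $\mass(\gamma_j'\psi_j)$ have second moments at most
$32/N$. Each of them therefore exceeds $N^{-1/4}$ in absolute value with
probability $O(N^{-1/2})$. Choose $A$ so that none of these failures occurs for any
$b$, $y$ or $j$.

It remains to choose $b$ so that the fibers are heavy. Summing over
$b\in\{0,\dots,J-1\}^t$ gives
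\[
\sum_b\mass(\gamma_0)\ge\frac12,\qquad
\sum_b\big(\mass(\alpha_0)+\tau\big)\le(1+\omega J)^t+1\le4 .
\]
So for some $b$ we have $\mass(\gamma_0)\ge L/8$, where $L=\mass(\alpha_0)+\tau$.
Fix this $b$ and let $y$ be arbitrary. Note that $tN^{-1/4}=o(\tau)$. By
\eqref{eq:step},
\[
\mass(\alpha_j)\le\Big(1+\frac1{100t}\Big)\mass(\alpha_{j-1})+N^{-1/4},
\]
so $\mass(\alpha_j)\le2L$ for all $j$. Using \eqref{eq:step} again,
\[
\mass(\gamma_t)\ge\mass(\gamma_0)-\frac{L}{50}-tN^{-1/4}\ge\frac{L}{10}.
\]
Let $\mu_y$ be uniform on the points of $\Omega'$ with $\gamma_t(x)=1$. Let $\mu$
be proportional to $\alpha_0\mathbf 1_{\Omega'}+\tau$, so that $V(\mu)=\Sigma/L$.
By \eqref{eq:dom},
\[
V(\mu_y)=\frac{V[\gamma_t]}{\mass(\gamma_t)}\preceq\frac{10}{L}Q_t
\preceq10e^2N^{3/p}\,V(\mu).
\]
Since $N^{3/p}=\exp(O(d^{0.06}))$, the theorem follows.
\end{proof}

\section{Continuing semidefinite factors beyond a code}\label{sec:cont}

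We next show that a bounded PSD-valued function on a suitable code is, after a
little noise, close to a function of low degree that is PSD everywhere.

Fix a prime $q>M$ and let $\ell$ be large. By the Gilbert--Varshamov bound there is
a linear code $D\subseteq\F_q^\ell$ of dimension at least $\ell/2$ and minimum
distance at least $\ell/10$. The code $D\otimes D$ consists of the
$\ell\times\ell$ arrays all of whose rows and columns lie in $D$. Its dimension is
at least $\ell^2/4$ and its minimum distance is at least $\ell^2/100$. Put
\[
C=(D\otimes D)^\perp\subseteq\F_q^{\ell\times\ell},\qquad\Delta=\ell^2/100 .
\]
The code $C$ has at least $q^{\ell^2/4}$ cosets, and at most $q^{\ell^2/10}$ arrays
have Hamming weight below $\Delta$. We can therefore fix an array $c$ at Hamming
distance at least $\Delta$ from $C$.

For an array $\theta$ let $\chi_\theta(u)=\ec(\langle\theta,u\rangle/q)$. Let
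$\mathcal P_j$ be the span of the characters $\chi_\theta$ with $\theta$ of weight
at most $j$. We use the same symbol for matrix-valued functions with entries in
this span. Set $w=\ell^2/1600$. Since $4w$ is less than the minimum distance of
$C^\perp$,
\begin{equation}\label{eq:ortho}
\text{the characters in $\mathcal P_{2w}$ are orthonormal on every coset of $C$.}
\end{equation}

A \emph{line} is a row or a column. For a line $L$, let $\Pi_L$ average a function
over the translations by arrays that vanish outside $L$ and lie in $D^\perp$ on
$L$. Such arrays belong to $C$, so $\Pi_L$ also acts on functions defined on a
single coset. For $\zeta\in\mathbb C$ put
\[
T_\zeta=\prod_L\big(e^{-\zeta}\,\mathrm{id}+(1-e^{-\zeta})\Pi_L\big).
\]
Then $T_\zeta\chi_\theta=e^{-\zeta\bad(\theta)}\chi_\theta$, where $\bad(\theta)$ is
the number of lines on which $\theta$ does not lie in $D$. For $\re\zeta\ge0$ the
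operator $T_\zeta$ is an $L^2$ contraction on each coset. For real $\zeta\ge0$ it is
an average over random translations, which change any given coordinate with
probability at most $2\zeta$.

\begin{lemma}[Continuation lemma]\label{lem:cont}
Let $0<\rho\le1$, let $m$ be a positive integer, and set
\[
\delta=4^{-m}+3m\exp\Big(-\frac{\ell\rho^2}{300m^2}\Big).
\]
For every $Q\colon C\to\psd^r$ with $Q\preceq KI$ there is a function $E$ on
$\F_q^{\ell\times\ell}$, with real symmetric values, such that:
\begin{enumerate}
\item $\tn{E}_{c+C}\le K\delta$;
\item if $U\in\psd^r$ and $\phi\in\mathcal P_1$ satisfy $\langle U,Q\rangle=\phi$ on
$C$, then $\langle U,E\rangle\ge-T_\rho\phi$ on all of $\F_q^{\ell\times\ell}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling we may assume $K=1$. Put $\beta=\rho/m$ and
$\xi=\exp(-\ell\beta^2/300)$. Let $S$ be the closed sector $|\arg\zeta|\le\pi/4$.
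We begin with three claims.

\begin{claim}
If $\bad(\theta)\le\ell/20$, then $\chi_\theta$ agrees on $C$ with a character in
$\mathcal P_w$.
\end{claim}

\begin{claimproof}
Let $I$ and $I'$ be the sets of rows and of columns on which $\theta$ lies in $D$.
The restriction of $\theta$ to $I\times I'$ lies in $D|_I\otimes D|_{I'}$, so it
agrees with that of some $\theta'\in D\otimes D$. A row of $\theta-\theta'$ with
index in $I$ lies in $D$ and has weight at most $\ell/20$, so it is zero. The same
holds for the columns in $I'$. Hence $\theta-\theta'$ has weight at most
$(\ell-|I|)(\ell-|I'|)\le w$.
\end{claimproof}

The next two claims adapt known arguments on the analyticity of noise semigroups;
see \citet{Ste70} and \citet{MN14}.

\begin{claim}
If $\|F(u)\|\le1$ for all $u\in C$, then $\tn{(T_\zeta F)(T_{\zeta'}F)}_C\le1$ for
all $\zeta,\zeta'\in S$.
\end{claim}

\begin{claimproof}
Fix $a,b$ as in the definition of the norm. For $0\le\re z\le1$ put
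$\zeta_z=|\zeta|e^{2iz\arg\zeta}$ and
$\zeta_z'=|\zeta'|e^{2i(1-z)\arg\zeta'}$. Both have nonnegative real part. So
\[
G(z)=a^{2z}\,(T_{\zeta_z}F)\,(T_{\zeta_z'}F)\,b^{2-2z}
\]
is bounded and analytic on this strip. We view its values in the Hilbert space
with norm $(\Ex_{u\in C}\|\cdot\|_F^2)^{1/2}$.

If $\re z=0$, then $a^{2z}$ is unitary and $\zeta_z$ is real, so
$\|T_{\zeta_z}F\|\le1$ pointwise. As $T_{\zeta_z'}$ is an $L^2$ contraction, $G(z)$
has norm at most $\|b^2\|_F=1$. The case $\re z=1$ is symmetric. By the three lines
theorem, $G(1/2)=a(T_\zeta F)(T_{\zeta'}F)b$ has norm at most $1$.
\end{claimproof}

\begin{claim}
There is a complex measure $\nu$ on $\partial S$, of total variation at most $\xi$,
such that $\int e^{-j\zeta}\,d\nu(\zeta)$ is real for all integers $j\ge0$ and equals
$e^{-j\beta}$ for $\ell/20<j\le2\ell$.
\end{claim}

\begin{claimproof}
Let $g$ be a linear combination of the functions $e^{-j\zeta}$ with
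$\ell/20<j\le2\ell$, and suppose $|g|\le1$ on $\partial S$. Since $g$ vanishes at
infinity in $S$, we have $|g|\le1$ on $S$. The sector contains a full period of the
line $\re\zeta=\pi$. The Schwarz lemma in the variable $e^{-\zeta}$ therefore gives
$|g|\le e^{-\pi\ell/20}$ on the line $\re\zeta=2\pi$.

Consider the triangle $S\cap\{\re\zeta\le2\pi\}$. We have $\re(\zeta^2)=0$ on its
slanted sides and $\re(\zeta^2)\le4\pi^2$ on its vertical side. So
$g(\zeta)\exp(\ell\zeta^2/(80\pi))$ has modulus at most $1$ on its boundary. The
maximum principle gives $|g(\beta)|\le\xi$.

By the Hahn--Banach and Riesz theorems, the functional $g\mapsto g(\beta)$ is
represented by a measure on $\partial S$ of total variation at most $\xi$. Averaging
this measure with its conjugate reflected in the real axis makes all the integrals
real.
\end{claimproof}

We now run the recursion of \citet{KL26}. Starting from $Q_0=Q$, define on $C$
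\[
F_j=Q_j^{1/2},\qquad G_j=T_\beta F_j,\qquad Q_{j+1}=T_\beta Q_j-G_j^2 .
\]
By induction, $0\preceq Q_j\preceq4^{-j}I$. Indeed, $Q_{j+1}$ is the variance of
$F_j$ under the noise. It is thus PSD and at most $T_\beta((F_j-\lambda I)^2)$ for
every real $\lambda$, and we take $\lambda=2^{-j-1}$. Unwinding the recursion gives
\[
T_\rho Q=\sum_{j<m}T_{(m-1-j)\beta}(G_j^2)+Q_m .
\]

Let $R_j=\int T_\zeta F_j\,d\nu(\zeta)$ and $B_j=G_j-R_j$. Both take real symmetric
values. By the third claim, $B_j$ involves only characters with
$\bad(\theta)\le\ell/20$. By the first claim it extends to a function in
$\mathcal P_w$. The extension is unique by \eqref{eq:ortho}, so it is real symmetric
as well. Hence
\[
P=\sum_{j<m}T_{(m-1-j)\beta}(B_j^2)
\]
lies in $\mathcal P_{2w}$ and is PSD at every point of $\F_q^{\ell\times\ell}$. On $C$
we have $G_j^2-B_j^2=G_jR_j+R_jG_j-R_j^2$, and the second claim gives
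$\tn{G_j^2-B_j^2}_C\le3\xi$. By Lemma~\ref{lem:oh}(a) and (b),
\[
\tn{P-T_\rho Q}_C\le3m\xi+4^{-m}=\delta .
\]

Project $P-T_\rho Q$ orthogonally onto the restriction of $\mathcal P_{2w}$ to $C$,
and let $E\in\mathcal P_{2w}$ be the extension of the result. Property~1 follows from
\eqref{eq:ortho} and Lemma~\ref{lem:oh}(b). For $U$ and $\phi$ as in property~2, the
function $\langle U,P-T_\rho Q\rangle$ is the restriction to $C$ of
$\langle U,P\rangle-T_\rho\phi\in\mathcal P_{2w}$. The projection leaves it unchanged.
So $\langle U,E\rangle=\langle U,P\rangle-T_\rho\phi\ge-T_\rho\phi$ everywhere.
\end{proof}

\section{Quadratic inequalities over the integers}\label{sec:quad}

The two preceding sections combine to a bound that nearly matches the trivial
factorization of size $N$.

\begin{theorem}\label{thm:quad}
Fix $M\ge2$, let $d$ be sufficiently large, and let $V^x\in\psd^r$ for
$x\in\Omega=\{0,\dots,M-1\}^d$. Suppose that for every polynomial $f$ of degree at
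most two that is nonnegative on $\Z^d$, some $U\in\psd^r$ satisfies
$f(x)=\langle U,V^x\rangle$ for all $x\in\Omega$. Then
\[
r>M^d\exp(-d^{0.95}).
\]
\end{theorem}

\begin{proof}
Assume that $r\le N\exp(-d^{0.95})$. Restricting to the image of $\sum_xV^x$, we may
assume that this sum is nonsingular. We use the notation of Section~\ref{sec:cont}
with
\begin{gather*}
m=\lceil d^{0.1}\rceil,\qquad\ell=\lceil d^{0.35}\rceil,\qquad
\rho=\frac1{400H^2q^2},\qquad K=\exp(d^{0.07}),\\
p=2\lceil d^{0.91}\rceil,\qquad s=\lceil d^{0.92}\rceil,\qquad t=2\ell^2+s .
\end{gather*}
Then $t\le d^{0.93}$, and Lemma~\ref{lem:cont} holds with
$\delta\le\exp(-d^{0.1})$. Take $A$, $b$, $\mu$ and $\mu_y$ from
Theorem~\ref{thm:flat}. After a congruence we have $V(\mu)=I$.

\medskip\noindent\emph{The inequalities.}
We read arrays as vectors and represent $\F_q$ by $\{0,\dots,q-1\}$. Let
$\Lambda=\{u\in\Z^{\ell^2}\mid u\bmod q\in C\}$. Let $G$ be a square matrix whose
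columns span $C$, and put $\Gamma=[\,G\ \ qI\,]$. Then $\Lambda=\Gamma\Z^{2\ell^2}$,
and every $u\in\Lambda$ can be written as $\Gamma y(u)$ with $y(u)$ integral and
$\|y(u)\|_\infty\le\|u\|_\infty+q\ell^2$.

Split $Ax-b=(z(x),z'(x))\in\Z^{2\ell^2}\times\Z^s$. For an integer $B$, let
$\mathcal W_B$ be the set of $\ell^2\times s$ matrices with columns in $\Lambda$ and
entries in $[-qB,qB)$. For $W\in\mathcal W\coloneqq\mathcal W_{d^3}$ define
\[
f_W(x)=\|\Gamma z(x)-Wz'(x)-Hc\|_2^2-\Delta .
\]
If $x\in\Z^d$, then $\Gamma z(x)-Wz'(x)\in\Lambda$. As $H$ is invertible modulo $q$,
the array $Hc$ is at Hamming distance at least $\Delta$ from $C$. So $f_W$ is
nonnegative on $\Z^d$, and it has a factor $U_W\in\psd^r$. All coefficients of $f_W$
are bounded by a power of $d$, whence
\begin{equation}\label{eq:trace}
\Tr[U_W]=\langle U_W,V(\mu)\rangle\le\max_{x\in\Omega}f_W(x)=d^{O(1)}.
\end{equation}

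\medskip\noindent\emph{The continuation.}
A \emph{tile} is a translate of $\{0,\dots,q-1\}^{\ell^2}$ by a vector in
$q\Z^{\ell^2}$. A \emph{cell} is the intersection of a tile with $c+\Lambda$.
Reduction modulo $q$ identifies a tile with $\F_q^{\ell\times\ell}$, its points in
$\Lambda$ with $C$, and its cell with $c+C$. Let $\mathcal B$ be the set of integer
points of $[-qd^4,qd^4)^{\ell^2}$, which is a union of tiles.

For $\sigma\in\{0,1\}^s$ and $u\in\Lambda\cap\mathcal B$, put
$Q_\sigma(u)=V(\mu_{(y(u),\sigma)})\preceq KI$. On the support of this measure we have
$z(x)=Hy(u)$ and $z'(x)=H\sigma$. Therefore
\begin{equation}\label{eq:dist}
\langle U_W,Q_\sigma(u)\rangle=H^2\|u-(W\sigma+c)\|_2^2-\Delta .
\end{equation}
Apply Lemma~\ref{lem:cont} to $Q_\sigma$ on each tile of $\mathcal B$. This defines a
function $E_\sigma$ on $\mathcal B$, which we extend by zero. It does not depend on
$W$, and $\tn{E_\sigma}\le K\delta$ on every cell.

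Let $W\in\mathcal W$ and $u^*=W\sigma+c$, so that $u^*\in\mathcal B$. On the tile of
$u^*$, the right side of \eqref{eq:dist} is a sum of functions of one coordinate
each, that is, a function $\phi\in\mathcal P_1$. The noise changes a coordinate with
probability at most $2\rho$, and by less than $q$. Hence
\[
T_\rho\phi(u^*)\le2\rho H^2q^2\ell^2-\Delta=-\ell^2/200\le-1 .
\]
By Lemma~\ref{lem:cont}, $\langle U_W,E_\sigma(u^*)\rangle\ge1$. Averaging over
$\sigma$ and using \eqref{eq:trace}, we find that the symmetric matrix
$X_W=\Ex_\sigma E_\sigma(W\sigma+c)$ satisfies
\begin{equation}\label{eq:large}
\|X_W\|\ge d^{-O(1)}\qquad\text{for every }W\in\mathcal W .
\end{equation}

\medskip\noindent\emph{A random inequality.}
We contradict \eqref{eq:large} by estimating $\Ex_W\Tr[X_W^p]$. For this we need the
points $W\sigma_1+c,\dots,W\sigma_p+c$ to be nearly independent within their cells.
Call $v\in\Z^s$ a \emph{dual vector} for $\sigma$ against a list of vectors if
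$\|v\|_\infty\le2$, $v^\trans\sigma=1$, and $v$ is orthogonal to the list.

\begin{claim}
Fix a list of at most $p$ vectors in $\{0,1\}^s$. A uniformly random
$\sigma\in\{0,1\}^s$ has a dual vector against it with probability at least
$1-2^{-s/4}$.
\end{claim}

\begin{claimproof}
Form the matrix whose rows are the listed vectors. Let $\mathcal D\subseteq[s]$ be a
maximal set of columns whose subset sums are all distinct. Then
$2^{|\mathcal D|}\le(s+1)^p$, so $|\mathcal D|\le s/10$. By maximality, for each
$j\notin\mathcal D$ the kernel contains a vector $v_j=e_j+v_j'$, where
$v_j'\in\{0,\pm1\}^s$ is supported on $\mathcal D$.

Reveal $\sigma$ on $\mathcal D$. This fixes the numbers $\sigma^\trans v_j'$, which take
at most $2|\mathcal D|+1$ values. We can therefore form at least
$(s-3|\mathcal D|-1)/2\ge s/4$ disjoint pairs $\{j,j'\}$ outside $\mathcal D$ on which
these numbers agree. If the coordinates $j$ and $j'$ of $\sigma$ differ for one of the
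pairs, then one of $\pm(v_j-v_{j'})$ is a dual vector.
\end{claimproof}

Draw $\sigma_1,\dots,\sigma_p$ independently. Start with $I=[p]$. As long as some
$i\in I$ is such that $\sigma_i$ has no dual vector against
$(\sigma_j)_{j\in I\setminus\{i\}}$, delete the least such $i$. The probability that
the first deletions are $i_1,\dots,i_j$, in this order, is at most $2^{-js/4}$. To see
this, reveal all other vectors, then $\sigma_{i_j},\dots,\sigma_{i_1}$, and apply the
claim at each of the last $j$ steps. Since $|\mathcal B|=\exp(O(d^{0.7}\log d))$, the
final set $I$ satisfies
\begin{equation}\label{eq:deleted}
\Ex|\mathcal B|^{p-|I|}\le\sum_{j\ge0}\big(p\,2^{-s/4}|\mathcal B|\big)^j\le2 .
\end{equation}

\begin{claim}
Fix $\sigma_1,\dots,\sigma_p$ and put
$\Phi(u_1,\dots,u_p)=\big(\Tr[E_{\sigma_1}(u_1)\cdots E_{\sigma_p}(u_p)]\big)^2$. Then
\[
\Ex_{W\in\mathcal W}\Phi(W\sigma_1+c,\dots,W\sigma_p+c)
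\le2\,|\mathcal B|^{p-|I|}\,r^2(2K\delta)^{2p}.
\]
\end{claim}

\begin{claimproof}
Let $\Phi'((u_i)_{i\in I})$ be the sum of $\Phi$ over all choices of
$u_j\in\mathcal B\cap(c+\Lambda)$ for $j\notin I$. As $\Phi\ge0$, it suffices to bound
the expectation of $\Phi'((W\sigma_i+c)_{i\in I})$. By Lemma~\ref{lem:oh}(c), the
average of $\Phi'$ over any product of cells is at most
$|\mathcal B|^{p-|I|}r^2(2K\delta)^{2p}$.

For $i\in I$ choose a dual vector $v_i$ for $\sigma_i$ against
$(\sigma_j)_{j\in I\setminus\{i\}}$. Call two matrices $W,W'$ with columns in $\Lambda$
equivalent if $W'-W=\sum_{i\in I}w_iv_i^\trans$ with $w_i\in\Lambda$, and if
$W\sigma_i+c$ and $W'\sigma_i+c$ lie in the same cell for each $i\in I$. Here
$W'\sigma_i=W\sigma_i+w_i$. So the map $W\mapsto(W\sigma_i+c)_{i\in I}$ sends each
equivalence class bijectively onto a product of cells.

Entries of equivalent matrices differ by less than $2qp$. The classes that meet
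$\mathcal W$ therefore lie in $\mathcal W_{d^3+2p}$, and
\[
|\mathcal W_{d^3+2p}|\,/\,|\mathcal W|=(1+2p/d^3)^{\ell^2s}\le2 .
\]
Summing $\Phi'$ over these classes proves the claim.
\end{claimproof}

Expand $X_W^p$ as an average over $\sigma_1,\dots,\sigma_p$. The Cauchy--Schwarz
inequality, the last claim and \eqref{eq:deleted} give
\[
\Ex_W\Tr[X_W^p]\le\big(\Ex_{\sigma_1,\dots,\sigma_p}\Ex_W\Phi\big)^{1/2}
\le2r(2K\delta)^p .
\]
Since $p$ is even and $r\le M^d$, some $W\in\mathcal W$ has
\[
\|X_W\|\le2K\delta\,(2r)^{1/p}\le\exp\big(O(d^{0.09})-d^{0.1}\big).
\]
This contradicts \eqref{eq:large}.
\end{proof}

\section{0/1 polytopes with maximal semidefinite xc}\label{sec:main}

The upper bound joins two known observations. A 0/1 polytope is a projection of the
edge polytope of a bipartite graph on the two halves of its vertices, as in
\citet{HT21}. A slack with values in $\{0,1\}$ equals its own square, as in
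\citet{GPT10}.

\begin{theorem}\label{thm:upper}
Let $\mathcal Y,\mathcal Z\subseteq\R^n$ be finite and let
$\emptyset\ne\mathcal X\subseteq\mathcal Y+\mathcal Z$. Then
$\xcs(\conv\mathcal X)\le|\mathcal Y|+|\mathcal Z|$. In particular,
\[
R(n)\le2^{\lceil n/2\rceil}+2^{\lfloor n/2\rfloor},\qquad
R(n,k)\le\binom{n}{\lceil k/2\rceil}+\binom{n}{\lfloor k/2\rfloor}.
\]
\end{theorem}

\begin{proof}
We may assume $|\mathcal X|\ge2$. Index coordinates by the disjoint union of
$\mathcal Y$ and $\mathcal Z$. For each $x\in\mathcal X$ fix a decomposition $x=y+z$ and
put $V^x=(e_y-e_z)(e_y-e_z)^\trans$.

Let $b-a^\trans x$ be nonnegative on $\mathcal X$. For $\tau\in\R$, let $g_\tau$ have
entries $\ind{b-a^\trans y>\tau}$ for $y\in\mathcal Y$ and $\ind{a^\trans z>\tau}$ for
$z\in\mathcal Z$. Put $U=\int g_\tau g_\tau^\trans\,d\tau$, over a bounded interval that
contains all the numbers $b-a^\trans y$ and $a^\trans z$. Then
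\[
\langle U,V^x\rangle=\int\big(g_\tau(y)-g_\tau(z)\big)^2d\tau
=|b-a^\trans y-a^\trans z|=b-a^\trans x,
\]
and Theorem~\ref{thm:fact} applies. For $R(n)$, split the coordinates into two halves.
For $R(n,k)$, split the $k$ ones of each vertex into two halves.
\end{proof}

For the lower bound we use interpolation as in the multiplication algorithm of
\citet{Too63}. It expresses a quadratic function of a long integer vector as a sum of
$k$ functions of short ones.

\begin{theorem}\label{thm:lower}
Fix $k\ge1$ and $\eps>0$. For all large $n$ there is an explicit set
$\mathcal X\subseteq\{0,1\}^n$ of vectors with exactly $k$ ones such that
\[
\xcs(\conv\mathcal X)\ge n^{\lceil k/2\rceil-\eps}.
\]
Consequently $\log R(n,k)/\log n\to\lceil k/2\rceil$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Let $\kappa=\lceil k/2\rceil$, let $h$ be a large integer depending on $k$ and $\eps$,
and put $g=hk^\kappa$. Let $d$ be the largest integer with $kg^d\le n$. Label $kg^d$ of
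the coordinates by the pairs $(i,w)$ with $i\in[k]$ and $w\in\{0,\dots,g-1\}^d$. Let
$\mathcal X$ consist of the vectors $e_{(1,w_1)}+\dots+e_{(k,w_k)}$ with
\begin{equation}\label{eq:diff}
\sum_{j=0}^{\kappa}(-1)^j\binom{\kappa}{j}w_{i+j}=0
\qquad\text{for }1\le i\le k-\kappa .
\end{equation}
These equations say that $w_i=u(i)$ for a vector-valued polynomial $u$ of degree less
than $\kappa$. This polynomial is unique. It is integral at $\kappa$ consecutive
integers, hence at all integers, and in particular $u(h)\in\Z^d$.

Let $\lambda_1,\dots,\lambda_k$ be the Lagrange weights for which
$P(h)=\sum_i\lambda_iP(i)$ whenever $\deg P<k$. Let $f$ have degree at most two and be
nonnegative on $\Z^d$. Then $f\circ u$ has degree at most $2\kappa-2<k$. So for every
$x\in\mathcal X$,
\[
\sum_{(i,w)}\lambda_if(w)\,x_{(i,w)}=\sum_{i=1}^k\lambda_if(u(i))=f(u(h))\ge0 .
\]
Thus $f(u(h))$ is the slack of a valid linear inequality.

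Put $M=h^\kappa$. Expanding $v\in\{0,\dots,M-1\}^d$ in base $h$ gives a polynomial $u$
of degree less than $\kappa$, with coefficients in $\{0,\dots,h-1\}^d$, such that
$u(h)=v$. For $i\in[k]$ the entries of $u(i)$ lie between $0$ and
$(h-1)\kappa k^{\kappa-1}<g$. Hence every such $v$ arises from a point of $\mathcal X$.
By Theorem~\ref{thm:fact}, the factors of these points satisfy the hypothesis of
Theorem~\ref{thm:quad}, and so
\[
\xcs(\conv\mathcal X)\ge h^{\kappa d}\exp(-d^{0.95}).
\]
Since $n<kg^{d+1}$, the right side is at least $n^{\kappa\log h/\log g-o(1)}$. Finally,
$\log h/\log g\to1$ as $h\to\infty$.
\end{proof}

\section{On the semidefinite xc of $k$-SUM and convolution}\label{sec:ksum}

The sets just constructed are cut out of a layer of the cube by a single equation.

\begin{corollary}[$k$-SUM polytopes]\label{cor:ksum}
Fix $k\ge1$ and $\eps>0$. For all large $n$ there are integers $c_0,\dots,c_n$ of
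absolute value at most $n^{\lfloor k/2\rfloor+\eps}$ such that
\[
\conv\Big\{x\in\{0,1\}^n\ \Big|\ \sum_{i=1}^nx_i=k,\ \sum_{i=1}^nc_ix_i=c_0\Big\}
\]
has semidefinite extension complexity at least $n^{\lceil k/2\rceil-\eps}$.
\end{corollary}

\begin{proof}
Among the vectors with $k$ ones, the set $\mathcal X$ of Theorem~\ref{thm:lower} is
defined by the $k$ equations $\sum_wx_{(i,w)}=1$ and by the $\lfloor k/2\rfloor d$
scalar equations \eqref{eq:diff}, with $w_i=\sum_wwx_{(i,w)}$. At a vector with $k$
ones, each residual is an integer of absolute value less than $B=k2^kg+1$. Multiply the
equations by $1,B,B^2,\dots$ and add them. The sum holds only if every residual
vanishes, since the first nonzero residual would have to be divisible by $B$. Its
coefficients are at most $B^{\lfloor k/2\rfloor d+k+1}$ in absolute value, and
$\log B/\log g\to1$ as $h\to\infty$.
\end{proof}

So the meet-in-the-middle exponent $\lceil k/2\rceil$ is optimal for semidefinite
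formulations of $k$-SUM. For algorithms it is now known not to be optimal when $k\ge3$
is odd \citep{CIMY26}.

\begin{corollary}[Convolution]
The polytope
\[
P_n=\conv\{(e_i,e_j,e_{i+j})\mid 0\le i,j<n\}\subseteq\R^n\times\R^n\times\R^{2n-1}
\]
has $n^2$ vertices, and $\xcs(P_n)=n^{2-o(1)}$.
\end{corollary}

\begin{proof}
For $k=3$, equation \eqref{eq:diff} reads $w_1+w_3=2w_2$. Take $d$ maximal with
$(2g)^d\le n$, and let $\overline w$ be the integer whose digits in base $2g$ are the
entries of $w\in\{0,\dots,g-1\}^d$. No carries occur, so the equation is equivalent to
$\overline{w}_1+\overline{w}_3=2\overline{w}_2$. Set to zero all coordinates of $P_n$
except those of the form $\overline w$ in the first two groups and $2\overline w$ in the
third. The resulting face is a copy of $\conv\mathcal X$, whose complexity is at least
$h^{2d}\exp(-d^{0.95})$. Passing to a face does not increase $\xcs$, and
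$\log h/\log(2g)\to1$ as $h\to\infty$.
\end{proof}

A linear function $(\alpha,\beta,-\gamma)$ is nonnegative on $P_n$ exactly when $\gamma$
lies below the min-plus convolution of $\alpha$ and $\beta$. No semidefinite formulation
of this condition is thus polynomially smaller than the list of its $n^2$ inequalities.

\section{Final remarks}\label{sec:final}

A linear extension is a semidefinite extension with diagonal matrices, so all of our
lower bounds hold for linear extensions as well. For $M=2$, Theorem~\ref{thm:quad} also
gives the bound $2^{d-o(d)}$ for the correlation polytope on $d$ variables. We have not
optimized the exponent $0.95$ in that theorem.

\medskip We end with three questions that our methods do not settle.

\begin{problem}
What is the exponent of $R(n)$? It lies between $1/4$ and $1/2$. Our construction
spends one coordinate on each possible value of $w_i$, and so it does not improve the
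counting bound for the whole cube.
\end{problem}

\begin{problem}
Is $R(n,k)=\binom nk^{1/2+o(1)}$ whenever $k\to\infty$ and $k=o(n)$? Our proof needs $d$
to be large compared with $M!$, which allows $k$ to grow only very slowly.
\end{problem}

\begin{problem}
What is the largest \emph{linear} extension complexity of a 0/1 polytope whose vertices
have $k$ ones? By Theorem~\ref{thm:lower} the exponent is between $\lceil k/2\rceil$ and
$k$.
\end{problem}

\end{document}
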